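# Enhanced Consistency without a True Sparse Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most regularization methods lose a logarithmic factor of the dimensionality relative to an oracle that knows the relevant variables. Kong, Zheng and Lv showed that the constrained Dantzig selector avoids this factor when the true model is linear and sparse, with all nonzero coefficients above a threshold. We remove these assumptions on the truth. For an arbitrary mean vector, we construct an estimator that competes with every sparse vector whose nonzero coefficients exceed the threshold. Its prediction loss is at most the approximation error of that vector plus the stochastic error of least squares on its support, and both terms have constant one. We also find the smallest threshold, including its constant, that permits leading constant one with a remainder of the oracle order. For nearly isometric designs it is twice the known threshold for a correctly specified model, and it is attained in polynomial time. No estimator confined to the thresholded parameter space has this property.

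## 1 Introduction

Sparse linear models are widely used to summarize data with far more variables than observations. They are rarely exact, since a few strong effects usually come with many weak ones and some nonlinearity. Without knowledge of the relevant variables, the Dantzig selector and the Lasso have squared error of order $s(\log p)/n$, where $s$ is the model size, $p$ the dimensionality and $n$ the sample size (Candès and Tao, 2007; Bickel et al., 2009). The oracle rate is $s/n$, and the difference is substantial in ultra-high dimensions. We ask whether this gap can be closed when the sparse model is only an approximation.

One line of work allows an arbitrary mean. It bounds the prediction loss by the approximation error of a sparse vector, with leading constant one, plus a remainder (Koltchinskii et al., 2011; Rigollet and Tsybakov, 2011; Bellec et al., 2018). The remainder is of order $s\log(ep/s)/n$ at best. Mourtada et al. (2023) localized the complexity term in such bounds to candidates with nearly optimal risk. Under misspecification, however, there may be very many such candidates.

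A second line of work removes the factor $\log p$ by assuming strong signals. Kong, Zheng and Lv (2016) obtained the rate $s(\log n)/n$ for the constrained Dantzig selector when the nonzero true coefficients are at least of order $(\log p)/(n\log n)^{1/2}$. Concave penalization needs only the order $\{(\log p)/n\}^{1/2}$ (C.-H. Zhang, 2010; T. Zhang, 2010). Feng and Zhang (2019) proved the rate $\{s+s_1\log(p/s)\}/n$ under a restricted eigenvalue condition, where $s_1$ counts the small nonzero coefficients. For nearly isometric designs with noise level $\sigma$, Ndaoud (2019, 2020) located the transition to the oracle rate at the signal strength
$$\lambda_*=\sigma\{2\log(p/s)/n\}^{1/2};$$
see also Zhang et al. (2025). These results concern a sparse true model. An approximation error is admitted in T. Zhang (2009), but it enters with a large factor.

In this paper we obtain both benefits at once. We make three contributions.

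First, under a design condition weaker than either condition of Kong et al. (2016), we prove an oracle inequality for every mean vector, with constant one on both the approximation error and the oracle's stochastic error. There is no further remainder. Their conclusions follow as a special case, with weaker signals and without the factor $\log n$.

Second, we determine the critical signal strength for leading constant one and a remainder of order $s/n$. It is $2\lambda_*/\kappa$ in the worst case over designs with lower sparse eigenvalue $\kappa^2$.

Third, we give a polynomial-time estimator. For nearly isometric designs it attains the exact trade-off between signal strength and approximation error: a factor $K\ge1$ on the unsquared approximation error requires signal strength $(1+1/K)\lambda_*$. Ndaoud's threshold is the limit of this curve as $K\to\infty$. To our knowledge these three results are new.

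Section 2 describes the setting and the computable estimator. Section 3 states the main results, Section 4 treats implementation, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 The averaged constrained selector

We observe
$$y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $\mu\in\mathbb R^n$ is arbitrary and $\sigma$ is known. The design $X=(x_1,\dots,x_p)$ is fixed. We write $\|v\|_n=n^{-1/2}\|v\|_2$ and assume $\|x_j\|_n=1$. Let $P_S$ be the orthogonal projection onto the span of $\{x_j:j\in S\}$, and let $P_S^\perp=I-P_S$. The restricted isometry constant $\delta_k$ is the smallest number such that $|\|Xu\|_n^2-\|u\|_2^2|\le\delta_k\|u\|_2^2$ for all $k$-sparse $u$.

The constrained parameter space of Fan and Lv (2013) is
$$\mathcal B_\lambda=\{\beta\in\mathbb R^p:\ |\beta_j|\ge\lambda\text{ whenever }\beta_j\ne0\}.$$
Kong et al. (2016) require both the true coefficient vector and the estimator to lie in $\mathcal B_\lambda$. We use this space only as a benchmark. For a sparse $\beta\in\mathcal B_\lambda$ with support $S$, our target is
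$$\|X\widehat\beta-\mu\|_n^2\le\|X\beta-\mu\|_n^2+\|P_S\varepsilon\|_n^2.\tag{2}$$
The last term has mean at most $\sigma^2|S|/n$. When $X\beta=P_S\mu$, the right side equals the realized loss of least squares on $S$. In that case (2) says that the estimator does at least as well as the oracle on the sample at hand.

Our computable estimator has four parameters: a budget $s$, a penalty level $\lambda_1>0$, a scale $\gamma>0$ and a number of stages $N$. Let $W=\{w\in[0,1]^p:\sum_jw_j\le s\}$ and $w^0=0$. For $k=1,\dots,N$, define
$$\beta^k\in\operatorname*{argmin}_{b\in\mathbb R^p}\Big\{\tfrac12\|y-Xb\|_n^2+\lambda_1\sum_j(1-w_j^{k-1})|b_j|\Big\},\qquad w^k=\operatorname{proj}_W(|\beta^k|/\gamma).\tag{3}$$
Absolute values are componentwise and the projection is Euclidean. The *averaged constrained selector* is $\widehat\beta=N^{-1}\sum_{k=1}^N\beta^k$.

The fit $\beta^k$ satisfies $|n^{-1}x_j^T(y-X\beta^k)|\le\lambda_1(1-w_j^{k-1})$. As in the constrained Dantzig selector, important variables therefore face tighter correlation constraints, but here the transition is continuous. The budget limits the total penalty that can be released, which protects the fit when $\mu$ is far from every sparse model. Averaging makes the errors of successive stages telescope, so the iterates need not converge.

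Without the budget, (3) is the local linear approximation (Zou and Li, 2008; T. Zhang, 2010) for the minimax concave penalty (C.-H. Zhang, 2010). The budget is borrowed from the trimmed Lasso (Bertsimas et al., 2017).

## 3 Main results

Sections 3.1 and 3.2 establish what is statistically possible, using estimators constructed in the Appendix. Section 3.3 returns to (3).

### 3.1 Nonasymptotic oracle properties

Fix $\alpha\in(0,1)$ and put $t=2\sigma\{\log(3p/\alpha)/n\}^{1/2}$. We call a nonempty set $\mathcal F\subset\mathbb R^p$ *separated* if any $\beta,\beta'\in\mathcal F$, with supports $S$ and $T$, satisfy
$$\max\{\|P_T^\perp X\beta\|_n,\ \|P_S^\perp X\beta'\|_n\}\ge6t\,|S\triangle T|^{1/2}.\tag{4}$$

**Theorem 1.** *For any design and any separated set $\mathcal F$, there is an estimator $\widehat\beta$ with the following property. For every $\mu\in\mathbb R^n$ and every $\beta\in\mathcal F$, inequality (2) holds with probability at least $1-\alpha$.*

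For example, let $\mathcal F$ consist of all $\beta$ such that $\|P_T^\perp X\beta\|_n\ge9t|S\setminus T|^{1/2}$ whenever $|T|\le|S|$. This is a version of the degree of separation of Shen et al. (2012). The set is separated because $|S\triangle T|\le2|S\setminus T|$ when $|T|\le|S|$. The resulting estimator needs no knowledge of the sparsity or the signal strength.

For comparison with earlier results, we use the following condition.

**Condition 1.** $\mathcal S$ is a nonempty collection of index sets of size at most $s$, where $1\le s\le p$. For some $\kappa\in(0,1]$, we have $\|Xu\|_n\ge\kappa\|u\|_2$ whenever $\operatorname{supp}(u)\subset S\cup T$ with $S,T\in\mathcal S$.

Define
$$\mathcal F_\lambda=\{\beta\in\mathcal B_\lambda:\operatorname{supp}(\beta)\in\mathcal S\},\qquad d_\lambda(\mu)=\inf_{\beta\in\mathcal F_\lambda}\|X\beta-\mu\|_n.$$

Both design assumptions of Kong et al. (2016) imply Condition 1. Their uniform uncertainty principle is $\delta_s+\theta_{s,2s}<1$, where $\theta_{s,2s}$ is the restricted orthogonality constant. Splitting $u$ into two disjoint $s$-sparse parts gives Condition 1 for all sets of size at most $s$, with $\kappa^2=1-\delta_s-\theta_{s,2s}$.

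Their restricted eigenvalue assumption, with parameters $\kappa_0$ and $m$, implies $\|Xu\|_n\ge\kappa\|u\|_2$ on the cone $\|u_{S^c}\|_1\le\|u_S\|_1$ of the true support, with $\kappa=\kappa_0(2+s/m)^{-1/2}$. Let $\mathcal S$ contain all sets of size at most $s$ that have this property. A vector supported on $S\cup T$ lies in the cone of $S$ or in that of $T$, so Condition 1 holds.

**Corollary 1.** *Assume Condition 1 and $\lambda\ge9t/\kappa$. Then Theorem 1 applies to $\mathcal F_\lambda$. If, moreover, $\mu=X\beta_0$ with $\beta_0\in\mathcal F_{\lambda+t/\kappa}$, then with probability at least $1-\alpha$ the estimator equals least squares on $\operatorname{supp}(\beta_0)$ and has the signs of $\beta_0$.*

Take $\alpha=n^{-c}$ and $p\ge n$. The required signal strength is then of order $\{(\log p)/n\}^{1/2}$, in place of $(\log p)/(n\log n)^{1/2}$. In the correctly specified case there are no false signs. The prediction, $L_2$, $L_1$ and $L_\infty$ losses are those of the oracle, of orders $(s/n)^{1/2}$, $\kappa^{-1}(s/n)^{1/2}$, $\kappa^{-1}sn^{-1/2}$ and $\kappa^{-1}\{\log(2s)/n\}^{1/2}$. This strengthens every conclusion of Theorems 1 and 2 of Kong et al. (2016). Oracle properties under a correct model are already known for concave penalties. The new point is that (2) holds for every $\mu$.

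The closest earlier tool is the deterministic inequality behind $Q$-aggregation (Dai et al., 2012; Bellec, 2018). It bounds the excess loss over a candidate $f$ by
$$\max_{f'}\big\{2\langle\varepsilon,f'-f\rangle-\tfrac12\|f'-f\|_2^2\big\}.\tag{5}$$
For a separated set, this leads to twice the stochastic term in (2). We obtain constant one by a Lipschitz extension argument.

### 3.2 Sampling properties and the critical signal strength

We next ask how small $\lambda$ can be. Put $\ell=\log(ep/s)$ and $\tau=(2\ell+2\log\ell)^{1/2}$.

**Theorem 2.** *Assume Condition 1 and*
$$\kappa\lambda\ge2\sigma n^{-1/2}\{\tau+(2\log\tau)^{1/2}\}.\tag{6}$$
*Then there is an estimator such that, for every $\mu\in\mathbb R^n$,*
$$E\|X\widehat\beta-\mu\|_n^2\le d_\lambda(\mu)^2+\{42+4\log(1/\kappa)\}\,\sigma^2s/n.$$

The right side of (6) is $\{2+o(1)\}\lambda_*$ as $p/s\to\infty$. The factor two comes from Lemma 1 in the Appendix. That lemma replaces the term $4\sigma^2\log M$ in aggregation of $M$ candidates (Leung and Barron, 2006) by $4\sigma^2$ times the entropy that remains after one observation at twice the noise level.

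For the converse, let $\mathcal S$ contain all sets of size at most $s$, fix $\kappa\in(0,1]$, and consider designs of the form
$$x_j=\kappa z_j+(1-\kappa^2)^{1/2}z_0.\tag{7}$$
Here all $\|z_j\|_n=1$, the vector $z_0$ is orthogonal to the others, and $Z=(z_1,\dots,z_p)$ has $\delta_{2s}\to0$. When $\kappa=1$, the vector $z_0$ is omitted and (7) is an arbitrary nearly isometric design. In general Condition 1 holds with constant $\kappa\{1-o(1)\}$, and with $\kappa$ itself if $Z$ has orthogonal columns.

**Theorem 3.** *Let $p/s\to\infty$.*

*(a) Assume (7), and let $K\ge1$ and $\kappa\lambda/\lambda_*\to r<1+1/K$. Then, for some constant $c>0$,*
$$\inf_{\widehat\mu}\ \sup_{\mu:\ d_\lambda(\mu)\le2s^{1/2}\lambda_*}\operatorname{pr}\big\{\|\widehat\mu-\mu\|_n\ge Kd_\lambda(\mu)+cs^{1/2}\lambda_*\big\}\to1,$$
*where the infimum is over all estimators.*

*(b) Assume $n^{-1}X^TX=I_p$ and $\lambda\ge\lambda_*$. Then*
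$$\inf_{\widehat\beta}\ \sup_\mu\ \operatorname{pr}\big\{\|X\widehat\beta-\mu\|_n^2\ge d_\lambda(\mu)^2+s\lambda\lambda_*/4\big\}\to1,$$
*where the infimum is over estimators with values in $\mathcal B_\lambda$.*

Part (a) with $K=1$ shows that the threshold $2\lambda_*/\kappa$ in Theorem 2 is asymptotically sharp for every $\kappa$. Below it, the excess risk returns to the order $\sigma^2s\log(p/s)/n$.

Part (b) explains why a different estimator is needed. The constrained Dantzig selector takes values in $\mathcal B_\lambda$, so under misspecification it loses the full logarithmic factor, however large $\lambda$ is. This parallels the suboptimality of selectors in aggregation (Juditsky et al., 2008).

### 3.3 Properties of computable solutions

Fix any $\beta$ whose support $S$ has size at most $s$, and fix $\eta\in(0,1)$. We use a restricted eigenvalue condition of the type in Bellec et al. (2018).

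**Condition 2.** For some $\kappa\in(0,1]$, we have $\|Xu\|_n\ge\kappa\|u\|_2$ whenever $\|u_{S^c}\|_1\le8\eta^{-1}s^{1/2}\|u\|_2$.

Let $g$ be the vector supported on $S$ with $Xg=P_S\varepsilon$, and let $\xi=n^{-1}X^TP_S^\perp\varepsilon$. Their components are centered normal, with variances at most $\sigma^2/(n\kappa^2)$ and $\sigma^2/n$, respectively. Define
$$G^2=\sum_j\{|\xi_j|-(1-\eta)\lambda_1\}_+^2,$$
$$\Delta=2\lambda_1\sum_{j\in S}(\gamma+2|g_j|-|\beta_j|)_++\frac{2G^2}{\eta\kappa^2}+\frac{\lambda_1}N\sum_{j\in S}(\gamma+2|g_j|).$$
The three terms of $\Delta$ account for small coefficients, large noise correlations and early stopping. None depends on $\mu$.

**Theorem 4.** *Assume Condition 2, and let $K\ge1$ and $\kappa^2\gamma\ge(1+1/K)(1+\eta)\lambda_1$. On the event $G\le\lambda_1s^{1/2}$, the averaged constrained selector satisfies, for every $\mu$,*
$$\|X\widehat\beta-\mu\|_n\le K\big(\|X\beta-\mu\|_n+\|P_S\varepsilon\|_n+\Delta^{1/2}\big).\tag{8}$$
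*If $K=1$, it also satisfies*
$$\|X\widehat\beta-\mu\|_n^2+\eta\lambda_1\|\widehat\beta_{S^c}\|_1\le\|X\beta-\mu\|_n^2+\|P_S\varepsilon\|_n^2+\Delta.\tag{9}$$

Inequality (9) controls the coefficients as well. If $B^2$ denotes its right side, then Condition 2 gives $\|\widehat\beta-\beta\|_2\le\max\{2B/\kappa,\ B^2/(8\lambda_1s^{1/2})\}$.

**Corollary 2.** *Suppose that $\delta_{2s}\to0$, $p/s\to\infty$ and $\lambda/\lambda_*\to r\in(1+1/K,\infty)$, where $K\ge1$. Let $\mathcal S$ contain all sets of size at most $s$. With $N=\lceil\log^2(p/s)\rceil$ and the tuning given in the proof,*
$$\|X\widehat\beta-\mu\|_n\le Kd_\lambda(\mu)+O_P\{\sigma(s/n)^{1/2}\}.$$
*If $K=1$, then for each $\beta\in\mathcal F_\lambda$ inequality (2) holds up to an additional term $o_P(\sigma^2s/n)$. The probability bounds are uniform in $\mu$ and $\beta$.*

Together with Theorem 3(a), this identifies $r=1+1/K$ as the exact boundary for nearly isometric designs. The whole region above the boundary is reached in polynomial time.

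## 4 Implementation

Each stage of (3) consists of two steps.

1. Solve a weighted Lasso, which is a convex quadratic program.
2. Set $w_j^k=\min\{1,(|\beta_j^k|/\gamma-\nu)_+\}$, where $\nu\ge0$ is the smallest number for which $\sum_jw_j^k\le s$. This number is found by sorting.

A simple finite-sample choice is $\eta=1/2$, $\lambda_1=2\sigma\{2\log(p/\alpha)/n\}^{1/2}$ and $\gamma=3\lambda_1/\kappa^2$. By the union bound, with probability at least $1-2\alpha$ we have $G=0$ and $2\|g\|_\infty\le\lambda_1/\kappa$. Under Condition 2, inequality (9) then gives
$$\|X\widehat\beta-\mu\|_n^2\le\|X\beta-\mu\|_n^2+\|P_S\varepsilon\|_n^2+\frac{32\sigma^2\log(p/\alpha)}{\kappa^2n}\Big(2s_1+\frac{|S|}N\Big),$$
where $s_1=|\{j:0<|\beta_j|<4\lambda_1/\kappa^2\}|$.

This bound has leading constant one, and as $N$ grows it charges $\log p$ only to the small coefficients. The budget does not appear in it, so any upper bound on $|S|$ for which Condition 2 holds may be used.

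For example, suppose that $\mu=X(\beta_{\rm strong}+\beta_{\rm weak})$. Such a mixture appears in the simulations of Kong et al. (2016) but lies outside their theory. If the strong coefficients are at least $4\lambda_1/\kappa^2$ in magnitude, we may take $\beta=\beta_{\rm strong}$. The weak effects then add only $\|X\beta_{\rm weak}\|_n^2$ to the bound, whatever their number. We report no numerical experiments.

## 5 Discussion

Enhanced consistency does not require a sparse true model. It is enough that the benchmark has strong coefficients. For nearly isometric designs, leading constant one costs a factor of two in signal strength.

Several questions remain. The estimators in Theorems 1 and 2 come from existence arguments, and we do not claim that they can be computed efficiently. The computable estimator needs a wider cone and a threshold proportional to $\kappa^{-2}$, so its threshold is shown to be sharp only as $\kappa\to1$. The remainder constant in Theorem 2 has not been optimized. Finally, all our estimators use $\sigma$, and it would be useful to know what can be done when the noise level must be estimated.

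## Appendix: Proofs of main results

Divide $X$, $Z$, $z_0$, $y$, $\mu$ and $\varepsilon$ by $n^{1/2}$. The columns then have unit Euclidean norm $\|\cdot\|$, and the noise level is $\sigma_n=\sigma n^{-1/2}$. We write $\zeta$ for a standard normal variable and use $\operatorname{pr}(|\zeta|>x)\le e^{-x^2/2}$.

For Theorems 1 and 2 and Corollary 1, replace $y$, $\mu$ and $\varepsilon$ by their projections onto the column space $V$ of $X$. This subtracts the same quantity from both sides of the asserted inequalities. It then suffices to construct an estimator $\widehat\mu$ with values in $V$ and to solve $X\widehat\beta=\widehat\mu$.

### Proof of Theorem 1

**High probability event.** For index sets $S$ and $T$, the matrix $\Pi_{S,T}=P_{S\cup T}-P_{S\cap T}$ is an orthogonal projection of rank at most $|S\triangle T|$. Let
$$\mathcal E_S=\{e\in V:\ \|\Pi_{S,T}e\|\le t|S\triangle T|^{1/2}\text{ for all }T\subset\{1,\dots,p\}\}.$$
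Since $E\exp(\chi_k^2/4)=2^{k/2}$, Markov's inequality and the union bound give
$$\operatorname{pr}(\varepsilon\notin\mathcal E_S)\le\sum_{k\ge1}\binom pk2^{k/2}\Big(\frac\alpha{3p}\Big)^k\le e^{\sqrt2\alpha/3}-1\le\alpha.$$

**(1) A contraction inequality.** Let $\beta,\beta'\in\mathcal F$ have supports $S,T$, and let $e\in\mathcal E_S$ and $e'\in\mathcal E_T$. Put $f=X(\beta-\beta')$ and $q=P_Se-P_Te'$. We claim that
$$\|e-e'\|^2\le\|f+e-e'\|^2+\|q\|^2.\tag{10}$$
Write $e-e'=q+P_S^\perp e-P_T^\perp e'$ and expand. The right side of (10) minus the left side equals
$$\|f+q\|^2-2\langle P_S^\perp X\beta',e\rangle-2\langle P_T^\perp X\beta,e'\rangle.\tag{11}$$

Let $a=t|S\triangle T|^{1/2}$, and let $d$ be the maximum in (4), so that $d\ge6a$. Both $P_S^\perp X\beta'$ and $P_T^\perp X\beta$ lie in the range of $\Pi_{S,T}$. Each inner product in (11) is therefore at most $ad$.

Next, $P_T^\perp(f+q)=P_T^\perp X\beta+P_T^\perp P_Se$. Since $P_T^\perp P_S=P_T^\perp P_S\Pi_{S,T}$, the last vector has norm at most $a$. Exchanging the roles of $S$ and $T$ as needed, we get $\|f+q\|\ge d-a$. Hence (11) is at least
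$$(d-a)^2-4ad=d(d-6a)+a^2\ge0,$$
which proves (10).

**(2) Construction of the estimator.** By (10), the assignment
$$(X\beta+e,\ P_Se)\mapsto e\qquad(\beta\in\mathcal F,\ S=\operatorname{supp}(\beta),\ e\in\mathcal E_S)$$
is a well-defined 1-Lipschitz map from a subset of $V\times V$ to $V$. Kirszbraun's (1934) theorem states that a 1-Lipschitz map from a subset of one Euclidean space to another extends to a 1-Lipschitz map on the whole space. Fix such an extension $\Psi$ and define
$$\widehat\mu=y-\Psi(y,0).$$

**(3) Oracle inequality.** If $\beta\in\mathcal F$ and $\varepsilon\in\mathcal E_S$, then $\Psi(X\beta+\varepsilon,P_S\varepsilon)=\varepsilon$. It follows that
$$\|\widehat\mu-\mu\|^2=\|\Psi(X\beta+\varepsilon,P_S\varepsilon)-\Psi(\mu+\varepsilon,0)\|^2\le\|X\beta-\mu\|^2+\|P_S\varepsilon\|^2.\qquad\blacksquare$$

### Proof of Corollary 1

For $\beta,\beta'\in\mathcal F_\lambda$ with supports $S,T$, Condition 1 gives $\|P_T^\perp X\beta\|\ge\kappa\lambda|S\setminus T|^{1/2}$, and symmetrically for $\beta'$. Since $9\ge6\sqrt2$, the set $\mathcal F_\lambda$ is separated. We take the solution of $X\widehat\beta=\widehat\mu$ with support in $\mathcal S$ if one exists, and the minimum-norm solution otherwise. The former is unique by Condition 1.

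Now let $\mu=X\beta_0$, $S=\operatorname{supp}(\beta_0)$ and $\varepsilon\in\mathcal E_S$. Least squares on $S$ is $\beta_0+g$, where $Xg=P_S\varepsilon$. For $j\in S$ and $T=S\setminus\{j\}$,
$$\kappa|g_j|\le\|P_T^\perp Xg\|=\|\Pi_{S,T}\varepsilon\|\le t.$$
Thus $\beta_0+g$ belongs to $\mathcal F_\lambda$ and has the signs of $\beta_0$.

The vector $e=P_S^\perp\varepsilon$ lies in $\mathcal E_S$, because $P_S$ commutes with every $\Pi_{S,T}$. Also $(y,0)=(X(\beta_0+g)+e,P_Se)$. Therefore $\Psi(y,0)=e$, and $\widehat\beta=\beta_0+g$. $\blacksquare$

### Proof of Theorem 2

Let $H$ denote Shannon entropy.

**Lemma 1.** *Let $\mathcal G\subset V$ be nonempty. Suppose that $H(f\mid f+2\varepsilon)\le H_0$ for every finitely supported random element $f$ of $\mathcal G$ independent of $\varepsilon$. Then there is an estimator such that, for all $\mu\in V$,*
$$E\|\widehat\mu-\mu\|^2\le D(\mu)+4\sigma_n^2H_0,\qquad\text{where } D(\mu)=\inf_{f\in\mathcal G}\|f-\mu\|^2.$$

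*Proof.* Let $(\mu,f)$ have a finitely supported distribution on $V\times\mathcal G$, independent of $\varepsilon$. Let $(\mu',f')$ be a conditionally independent copy given $y=\mu+\varepsilon$, and put $\varepsilon'=y-\mu'$. The Bayes risk for estimating $\mu$ is $\frac12E\|\mu-\mu'\|^2$. Conditional independence also gives
$$E\|\mu-f\|^2\ge\tfrac12E\|(\mu-f)-(\mu'-f')\|^2.$$
The Bayes risk minus $E\|\mu-f\|^2$ is therefore at most
$$E\langle\mu-\mu',f-f'\rangle-\tfrac12E\|f-f'\|^2=E\big\{2\langle\varepsilon,f'-f\rangle-\tfrac12\|f'-f\|^2\big\}.\tag{12}$$
The equality uses $\mu-\mu'=\varepsilon'-\varepsilon$ and exchangeability. The expression in braces is the one in (5), but $f'$ now has the same distribution as $f$.

Let $\pi$ be this distribution, and let $\pi(\cdot\mid z)$ be the posterior of $f$ given $z=f+2\varepsilon$. By Bayes' formula, the expression in braces equals
$$4\sigma_n^2\Big\{\log\frac{\pi(f'\mid z)}{\pi(f\mid z)}-\log\frac{\pi(f')}{\pi(f)}\Big\}.$$
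The second logarithm has mean zero, and $\pi(f'\mid z)\le1$. Hence (12) is at most $4\sigma_n^2H(f\mid z)$. Choosing $f$ to nearly attain $D(\mu)$, we conclude that every finitely supported prior has Bayes risk at most $ED(\mu)+4\sigma_n^2H_0$.

It remains to pass to a single estimator. Let $\mu_1,\mu_2,\dots$ be dense in $V$. The vectors that dominate the risks of some estimator at $\mu_1,\dots,\mu_k$ form a convex set. By the separating hyperplane theorem, there is an estimator $\widehat\mu_k$ whose risk at $\mu_i$ is at most $D(\mu_i)+4\sigma_n^2H_0+1/k$ for all $i\le k$.

The bound at $\mu_1$ shows that the functions $\widehat\mu_k$ are bounded in $L^2$ on every ball. A subsequence thus converges weakly on every ball to some $\widehat\mu$. By weak lower semicontinuity, $\widehat\mu$ satisfies the asserted bound at each $\mu_i$. Fatou's lemma and the continuity of $D$ extend the bound to all $\mu$. $\square$

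**(1) Discretization.** Let $\mathcal F^\circ$ consist of the vectors in $\mathcal F_\lambda$ whose nonzero magnitudes lie in $\{\lambda+k\sigma_n:k=0,1,\dots\}$, and let $\mathcal G=X\mathcal F^\circ$. Round the nonzero coordinates of $\beta\in\mathcal F_\lambda$ to neighboring grid points, independently and without bias. Since the columns have unit norm, the expected squared distance to $\mu$ increases by at most $s\sigma_n^2/4$. Thus
$$D(\mu)\le d_\lambda(\mu)^2+s\sigma_n^2/4.\tag{13}$$

**(2) Comparison with a sequence model.** Let $\beta$ be a finitely supported random element of $\mathcal F^\circ$. Put $F=X\beta/(2\sigma_n)$ and $m=\kappa\beta/(2\sigma_n)$. By Condition 1, distances between values of $F$ are at least the corresponding distances between values of $m$. For independent standard normal vectors $\zeta_1$ and $\zeta_2$, we claim that
$$H(\beta\mid F+\zeta_1)\le H(\beta\mid m+\zeta_2).\tag{14}$$
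This is the entropic Kneser–Poulsen inequality of Aishwarya and Li (2024). We include a short proof.

The identity of Guo et al. (2005) states that the derivative in $x$ of the mutual information between $F$ and $x^{1/2}F+\zeta_1$ is half the minimum mean squared error for $F$. Apply it to each component of $U_x=(x^{1/2}F+\zeta_1,\ (1-x)^{1/2}m+\zeta_2)$, conditionally on the other component. With primes denoting a conditionally independent copy given $U_x$, we obtain
$$\frac d{dx}I(\beta;U_x)=\tfrac14E\{\|F-F'\|^2-\|m-m'\|^2\}\ge0.$$
Integration over $[0,1]$ proves (14).

**(3) Entropy bound.** Write $Y=m+\zeta_2$. Then $H(\beta\mid Y)\le\sum_jH(m_j\mid Y_j)$. The nonzero values of $m_j$ lie in two arithmetic progressions with step $h=\kappa/2$. By (6), their magnitudes are at least $\tau+(2\log\tau)^{1/2}$.

Give weight $1$ to zero and weight $he^{-\tau^2/2}$ to every nonzero grid point. Let $Q(v\mid Y_j)$ be the probability mass function proportional to the weight of $v$ times $e^{-(Y_j-v)^2/2}$. Its normalizing sum is at most
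$$e^{-Y_j^2/2}+2\{h+(2\pi)^{1/2}\}e^{-\tau^2/2}\le e^{-Y_j^2/2}+7e^{-\tau^2/2}.$$
By Gibbs' inequality, $H(m_j\mid Y_j)\le E\{-\log Q(m_j\mid Y_j)\}$. We bound this expectation conditionally on $m_j$.

If $m_j=0$, it is at most $E\log\{1+7e^{(\zeta^2-\tau^2)/2}\}$. On $|\zeta|\le\tau$, use $\log(1+x)\le x$. On $|\zeta|>\tau$, bound the logarithm by $\log8+(\zeta^2-\tau^2)/2$. This gives
$$(6\tau+4)e^{-\tau^2/2}\le6s/p,$$
because $\tau\le2\ell$ and $e^{-\tau^2/2}=s/(ep\ell)$.

If $m_j\ne0$, then
$$-\log Q(m_j\mid Y_j)\le\log(8/h)+\tfrac12(Y_j-m_j)^2+\tau(\tau-|Y_j|)_+.$$
The last term has mean at most $\tau E\{\zeta-(2\log\tau)^{1/2}\}_+\le1$. The conditional expectation is therefore at most $4.3+\log(1/\kappa)$.

At most $s$ coordinates are nonzero, so Lemma 1 applies with $H_0=s\{10.3+\log(1/\kappa)\}$. Combining it with (13) completes the proof. $\blacksquare$

### Proof of Theorem 3

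We use a block prior, as in Su and Candès (2016), and an overlap argument of the kind used for all-or-nothing transitions (Reeves et al., 2019).

Let $L=\log(p/s)$ and $a=\rho\lambda_*$ for a fixed $\rho\in(0,1)$. Form $s$ disjoint blocks of $M=\lfloor p/s\rfloor$ indices. Draw $J_k$ uniformly from block $k$, independently over $k$, and put $S=\{J_1,\dots,J_s\}$. In both parts, the observation is $aZ1_S+\varepsilon$ up to a known shift.

**(1) No index can be identified.** Condition on all indices other than $J_k$ and subtract their contribution. Given $J_k=j$, the data have law $\mathbb P_j=N(az_j,\sigma_n^2I)$. Let $\mathbb P_0=N(0,\sigma_n^2I)$. Under $\mathbb P_j$, the logarithm of $d\mathbb P_j/d\mathbb P_0$ has law $N(\rho^2L,2\rho^2L)$. It thus exceeds $\rho L$ with probability $o(1)$. For any estimator $\widehat J_k$, possibly randomized,
$$\frac1M\sum_j\mathbb P_j(\widehat J_k=j)\le o(1)+\frac{e^{\rho L}}M\sum_j\mathbb P_0(\widehat J_k=j)=o(1).\tag{15}$$
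The bound is uniform in $k$ and in the estimator.

**(2) Part (a).** Choose $\rho<1$ such that $2c=\rho-K(r-\rho)_+$ is positive. Let $v=Z1_S$ and $\lambda'=\max(\lambda,a/\kappa)$, and set
$$\mu=av+s\lambda'(1-\kappa^2)^{1/2}z_0.$$
Comparison with $\lambda'1_S\in\mathcal F_\lambda$ gives
$$d_\lambda(\mu)\le(\kappa\lambda'-a)\|v\|=\{(r-\rho)_++o(1)\}s^{1/2}\lambda_*.\tag{16}$$
Since $r<2$, this is eventually at most $2s^{1/2}\lambda_*$.

Let $S'$ be a conditionally independent copy of $S$ given $y$, and let $v'=Z1_{S'}$. By (15), $E|S\cap S'|=o(s)$. Since $|\langle v,v'\rangle|\le|S\cap S'|+\delta_{2s}s$, we have $E\langle v,v'\rangle^2=o(s^2)$. For any unit vector $e$ depending on $y$, it follows that
$$E\langle e,v\rangle^2\le E\|E(vv^T\mid y)\|_F\le\{E\langle v,v'\rangle^2\}^{1/2}=o(s),$$
where $\|\cdot\|_F$ is the Frobenius norm.

Take $e$ in the direction of $\widehat\mu$ minus the known shift, or arbitrarily if this vector is zero. Then
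$$\|\widehat\mu-\mu\|^2\ge a^2(\|v\|^2-\langle e,v\rangle^2)=\{1-o_P(1)\}\rho^2s\lambda_*^2.$$
Together with (16), this proves the assertion under the prior, and hence for the supremum over $\mu$.

**(3) Part (b).** Take $Z=X$, $\rho=1/2$ and $\mu=X\{(\lambda-a)\mathbf 1/2+a1_S\}$. The closest point of $X\mathcal B_\lambda$ to $\mu$ is $\lambda X1_S$. Each false inclusion or exclusion increases the squared loss by at least $\{(\lambda+a)^2-(\lambda-a)^2\}/4=\lambda a$. With $\widehat S=\operatorname{supp}(\widehat\beta)$, we therefore have
$$\|X\widehat\beta-\mu\|^2\ge d_\lambda(\mu)^2+\lambda a|\widehat S\triangle S|.$$
If $|\widehat S\triangle S|<s/2$, then $\widehat S$ meets more than half of the blocks exactly in their true index. By (15) and Markov's inequality, this has probability $o(1)$. $\blacksquare$

### Proof of Theorem 4

Put $\theta=K/(1+K)\in[1/2,1)$ and $A=\|X\beta-\mu\|^2+\|P_S\varepsilon\|^2$. Define
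$$\Phi(b)=\|Xb-\mu\|^2-(2\theta-1)\|X(b-\beta-g)\|^2+\eta\lambda_1\|b_{S^c}\|_1.$$
This function is convex because $\theta<1$. Let $v^k=|w^k-1_S|$, so that $\|v^k\|^2\le\|v^k\|_1\le2s$. Fix a stage $k$, and write $b=\beta^k$, $h=b-\beta$ and $u=h-g$.

**(1) The fitting step.** We use the expansion of Koltchinskii et al. (2011) and split the noise by $P_S$, as in Dalalyan et al. (2017):
$$\begin{aligned}\|Xb-\mu\|^2&=\|X\beta-\mu\|^2+2\langle Xb-y,Xh\rangle+2\langle\varepsilon,Xh\rangle-\|Xh\|^2\\&=A+2\langle Xb-y,Xh\rangle+2\langle\xi,u\rangle-\|Xu\|^2.\end{aligned}$$
Optimality of $b$ in (3) gives
$$\langle Xb-y,Xh\rangle\le\lambda_1\sum_j(1-w_j^{k-1})(|\beta_j|-|b_j|)\le\lambda_1\{\langle v^{k-1},|u|+|g|\rangle-\|u_{S^c}\|_1\}.$$
Since $\xi_S=0$, we also have $\langle\xi,u\rangle\le(1-\eta)\lambda_1\|u_{S^c}\|_1+G\|u\|$. Hence
$$\Phi(b)-A\le-2\theta\|Xu\|^2-\eta\lambda_1\|u_{S^c}\|_1+2G\|u\|+2\lambda_1\langle v^{k-1},|u|+|g|\rangle.\tag{17}$$

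**(2) The projection step.** Since $1_S\in W$, the projection satisfies $\langle|b|-\gamma w^k,\ w^k-1_S\rangle\ge0$. For $j\notin S$, the $j$th term equals $v_j^k(|u_j|-\gamma v_j^k)$. For $j\in S$, we use $|b_j|\ge|\beta_j|-|g_j|-|u_j|$ to bound it:
$$v_j^k(\gamma-\gamma v_j^k-|b_j|)\le v_j^k(|u_j|-|g_j|-\gamma v_j^k)+(\gamma+2|g_j|-|\beta_j|)_+.$$
With $\Omega=\sum_{j\in S}(\gamma+2|g_j|-|\beta_j|)_+$, this gives
$$0\le\langle v^k,|u|-|g|\rangle-\gamma\|v^k\|^2+\Omega.\tag{18}$$

**(3) Telescoping.** Let $R=G+\lambda_1\|v^{k-1}+v^k\|$, which is at most $4\lambda_1s^{1/2}$ on the given event. Adding $2\lambda_1$ times (18) to (17) yields
$$\begin{aligned}\Phi(b)-A\le{}&\big[2R\|u\|-2\theta\|Xu\|^2-\eta\lambda_1\|u_{S^c}\|_1\big]\\&+2\lambda_1\langle v^{k-1}-v^k,|g|\rangle-2\lambda_1\gamma\|v^k\|^2+2\lambda_1\Omega.\end{aligned}$$
Outside the cone of Condition 2, the bracket is nonpositive. Inside the cone it is at most
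$$\frac{R^2}{2\theta\kappa^2}\le\frac{(1+\eta^{-1})G^2+2(1+\eta)\lambda_1^2(\|v^{k-1}\|^2+\|v^k\|^2)}{2\theta\kappa^2}\le\frac{2G^2}{\eta\kappa^2}+\lambda_1\gamma(\|v^{k-1}\|^2+\|v^k\|^2).$$
The last step uses $2\theta\ge1$ and $\theta\kappa^2\gamma\ge(1+\eta)\lambda_1$.

Define $\Gamma_k=\lambda_1\gamma\|v^k\|^2+2\lambda_1\langle v^k,|g|\rangle\ge0$. In both cases,
$$\Phi(\beta^k)\le A+2\lambda_1\Omega+\frac{2G^2}{\eta\kappa^2}+\Gamma_{k-1}-\Gamma_k.$$
Since $\Gamma_0=\lambda_1\sum_{j\in S}(\gamma+2|g_j|)$, averaging over $k$ and using convexity give $\Phi(\widehat\beta)\le A+\Delta$. For $K=1$ this is (9).

**(4) General $K$.** Let $x=\|X\widehat\beta-\mu\|$ and $z=\|X\beta-\mu\|+\|P_S\varepsilon\|+\Delta^{1/2}$. Then $A+\Delta\le z^2$ and $\|X(\widehat\beta-\beta-g)\|\le x+z$. It follows that $x^2-z^2\le(2\theta-1)(x+z)^2$. Hence $x\le\theta z/(1-\theta)=Kz$, which is (8). $\blacksquare$

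### Proof of Corollary 2

Fix $\eta\in(0,1)$ so small that $(1+1/K)(1+\eta)^3/(1-\eta)<r$, and take
$$\lambda_1=\frac{1+\eta}{1-\eta}\lambda_*,\qquad\gamma=(1+1/K)(1+\eta)^2\lambda_1.$$

**(1) Design condition.** Split a vector $u$ in the cone of Condition 2 into blocks of $s$ coordinates, in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|u\|+s^{-1/2}\|u\|_1\le(2+8/\eta)\|u\|$. Applying the restricted isometry bound to each pair of blocks gives Condition 2 with $\kappa^2=1-\delta_{2s}(2+8/\eta)^2\to1$. The requirement on $\gamma$ in Theorem 4 therefore holds eventually.

**(2) Remainder.** With $L=\log(p/s)$, integration of the normal tail gives
$$EG^2\le2p\sigma_n^2e^{-(1+\eta)^2L}=o(s\sigma_n^2).$$
In particular, $\operatorname{pr}(G>\lambda_1s^{1/2})\to0$.

Eventually $\lambda-\gamma\ge c\lambda_*$ for some $c>0$. For $\beta\in\mathcal F_\lambda$, the first term of $\Delta$ thus has mean $O(s\sigma_n^2L^{1/2}e^{-c'L})$ for some $c'>0$. The third term has mean $O(s\sigma_n^2L/N)$. Hence $E\Delta=o(s\sigma_n^2)$, uniformly in $\beta$. Since $E\|P_S\varepsilon\|^2\le s\sigma_n^2$, the conclusions follow from (8) and (9). $\blacksquare$
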